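# Differentially Private Learning Beyond AUC: Optimal Rates for Convex Lipschitz Ranking Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Models for imbalanced data are judged by AUC, partial AUC, average precision and F-scores, and are trained on convex surrogates of these measures. Private algorithms for AUC exploit the fact that its surrogate is an average, so that one record barely moves the gradient. This fact fails for general ranking surrogates. We show that their price of privacy is nevertheless no higher. Consider linear scores with bounded weights and features in $\mathbb R^d$, and any criterion that is convex, Lipschitz in the scores, and symmetric within each class. For $\rho\le1$, we give a $\rho$-zero-concentrated differentially private algorithm with expected excess population risk $O(1/\sqrt{n_{\min}}+\sqrt{d/\rho}/n_{\min})$, where $n_{\min}$ is the size of the minority class. The bound has no logarithmic factor, and it is minimax optimal over these criteria when $n_{\min}\ge\sqrt{d/\rho}$. The proof combines a privacy inequality for Gibbs measures of saddle functions with a dual regularizer weighted by the gaps between sorted scores. We also show that the result does not extend to general pairwise objectives. For the worst-case matching of a convex pairwise loss, the large-sample empirical error is linear in $d$, even under approximate differential privacy.

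*Keywords:* Differential privacy, Imbalanced classification, AUC maximization, Average precision, Saddle-point problems

## 1. Introduction

When one class is rare, as in diagnosis or fraud detection, a model is evaluated through its ROC curve. The area under the curve (AUC) is one summary of it. Partial AUC, average precision and F-scores are used just as widely, because they emphasize the part of the curve on which decisions are made. Each has a standard convex surrogate [2, 3, 4]. The training records are often sensitive, so one would like to minimize these surrogates under differential privacy (DP).

Wang, Yang, Lei, Ying and Zhang [1] studied this problem for AUC. They analyzed output and objective perturbation for pairwise losses, and their best $(\epsilon,\delta)$ bound has a privacy term of order $\sqrt{d\log(1/\delta)}/(\epsilon n_{\min})$. Their analysis, like that of noisy gradient descent [5] and of the regularized exponential mechanism [6], starts from one property. Replacing a record changes the gradient of the objective by $O(1/n_{\min})$ everywhere.

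The surrogates of [2, 3] are maxima over all labelings or rankings of the sample, and for such objectives this property can fail completely. A minimal example is the absolute difference between the mean scores of the two classes. One record can reverse its gradient, however large the sample is. Only the *value* of the objective is stable, and for value-stable objectives the exponential mechanism [7, 5] has a privacy term of order $d/(\epsilon n_{\min})$. To our knowledge, this is the best bound available for general ranking surrogates. This paper asks whether the extra factor $\sqrt d$ is real. Our contributions are as follows.

- We show that it is not. For bounded linear scores and every convex, Lipschitz, class-symmetric criterion, one algorithm attains the minimax rate up to an absolute constant (Theorems 1–4). Optimality is proved under zero-concentrated DP with $\rho\le1$ and $n_{\min}\ge\sqrt{d/\rho}$. The criteria need not be smooth. They include the structural surrogate of *any* bounded loss of the ROC curve. Labels and class sizes are protected along with the features.
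- We prove a privacy inequality for Gibbs measures of convex-concave functions (Lemma 3). For empirical Lipschitz min–max problems in which only the model is released, it gives a bound in which the dual variable enters only through the range of its regularizer (Theorem 5). For a maximum of $K$ losses, the resulting factor $\sqrt{\log K}$ is necessary in a wide parameter range (Theorem 6). For ranking criteria we remove this factor with a new regularizer built from the gaps between sorted scores.
- We identify a limit of the phenomenon. If a general convex pairwise loss is aggregated by a worst-case matching between two classes of size $N$, the minimax excess empirical risk is $\Theta(d/(\epsilon N))$. This holds for $\epsilon\le1$, $\delta\le\epsilon/10$ and $N\ge 2d^{3/2}/\epsilon$ (Theorem 7).

All guarantees concern the convex criteria, not the raw measures that they bound from above. The algorithm draws one sample from a log-concave density. We do not prove a bound on its running time.

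**Related Work.** Optimal private rates for averages of convex losses are known [5, 8]. Averages over pairs are treated in [1, 9, 10], and recent analyses of objective perturbation include [11, 12]. Private methods for imbalanced classification are compared in [13]. Uniform convergence for several non-decomposable surrogates was proved, without privacy, in [14].

Our algorithm extends the regularized exponential mechanism of Gopi, Lee and Liu [6]; see also [15]. Their theorem requires the difference of neighboring objectives to have a small Lipschitz constant, and Lemma 3 relaxes this requirement. Deducing concentration from the Prékopa–Leindler inequality is an idea of Maurey [16] and of Bobkov and Ledoux [17].

Private saddle-point problems are studied in [18, 19, 20, 21]. The closest works are [19] and, for worst-group risk, [22]. Both regularize the dual variable and perturb the primal solution in phases, and both are optimal up to logarithmic factors in their settings. Smoothing by dual regularization is due to Nesterov [23], and it was applied to multivariate performance measures in [24]. We also use a finite form of Kusuoka's representation of symmetric convex functionals by tail averages [25].

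**Organization of the Paper.** Section 2 defines the criteria. Section 3 presents the algorithm and proves its privacy. Section 4 gives upper and lower bounds on the risk. Section 5 treats min–max and matching objectives, Section 6 lists examples, and Section 7 concludes. The remaining proofs are in the Appendix. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $c\in\{+,-\}$, $n_c$ | a class and its size |
| $\Psi$, $L_c$ | criterion and its Lipschitz constants |
| $G_{w,P}$, $Q_{w,P}$ | survival and quantile functions of the score |
| $\mathcal R$, $\mathcal R_S$ | population and empirical risks |
| $\rho$, $\gamma=\sqrt{d/\rho}$ | privacy parameter and privacy scale |
| $\lambda$, $\beta$, $h_c$ | ridge parameter, inverse temperature, bandwidths |

*Table 1: Notation.*

## 2. Problem Formulation and Notations

Features lie in the Euclidean unit ball of $\mathbb R^d$. The parameter set $\mathcal W$ is a compact convex subset of that ball with nonempty interior. Other radii are handled by rescaling, which multiplies $L_+$ and $L_-$ below by the product of the two radii. A dataset $S$ has $n$ labeled records, of which $n_c$ belong to class $c$. Two datasets are *neighbors* if they differ in one record, possibly including its label.

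For a distribution $P$ of features, let
$$G_{w,P}(t)=P(w^Tx>t),\qquad Q_{w,P}(u)=\inf\{t:G_{w,P}(t)\le u\},\quad 0<u<1 .$$
Thus $Q_{w,P}$ lists the scores in decreasing order, and $Q_{w,P}(u)>t$ if and only if $u<G_{w,P}(t)$.

**Definition 1.** A *ranking criterion* with constants $L_+,L_->0$ is a function $\Psi:L^1[0,1]\times L^1[0,1]\to\mathbb R$ with the following properties.

- (C1) $\Psi$ is convex.
- (C2) $\Psi(\xi\circ\sigma,\zeta\circ\sigma')=\Psi(\xi,\zeta)$ for all invertible measure-preserving maps $\sigma,\sigma'$ of $[0,1]$.
- (C3) $|\Psi(\xi,\zeta)-\Psi(\xi',\zeta')|\le L_+\|\xi-\xi'\|_1+L_-\|\zeta-\zeta'\|_1$.

The two arguments are the scores of the positive and negative classes. Condition (C2) says that the order of the records within a class is irrelevant. The population risk under class distributions $P_+,P_-$ is
$$\mathcal R(w)=\Psi(Q_{w,P_+},Q_{w,P_-}).$$
The empirical risk $\mathcal R_S$ is defined in the same way from the empirical distributions $\hat P_+,\hat P_-$, provided both classes are nonempty.

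**Definition 2** ([26]). An algorithm $\mathcal A$ is *$\rho$-zero-concentrated DP* ($\rho$-zCDP) if $D_\alpha(\mathcal A(S')\,\|\,\mathcal A(S))\le\alpha\rho$ for all $\alpha>1$ and all neighbors $S,S'$. Here $D_\alpha$ is the Rényi divergence.

For $\epsilon\le1$ and $\delta\le1/e$, the choice $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-DP by Lemma 6(c) in the Appendix. In that case $\sqrt{d/\rho}=3\sqrt{d\log(1/\delta)}/\epsilon$.

We need two structural lemmas, both proved in Appendix B.1. The first concerns the tail sums $T_v(w,P)=\int_0^vQ_{w,P}(u)\,du$, for $0<v\le1$.

**Lemma 1.**

*(a) For every Lipschitz function $\Omega:[0,1]\to\mathbb R$,*
$$\int_{-1}^1\Omega(G_{w,P}(t))\,dt=\Omega(0)+\Omega(1)+\int_0^1\Omega'Q_{w,P}.$$

*(b) $T_v(w,P)=\min_{|t|\le1}\{vt+\mathbb E_P(w^Tx-t)_+\}$. In particular $T_v$ is convex in $w$, and $T_1$ is linear in $w$.*

*(c) Let $\omega:[0,1]\to[-1,1]$ be nonincreasing. There are a number $\omega_1$ and a nonnegative measure $\mu$ on $(0,1)$, with $|\omega_1|+\mu((0,1))\le3$, such that for all $w$ and $P$,*
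$$\int_0^1\omega\, Q_{w,P}=\omega_1T_1(w,P)+\int T_v(w,P)\,\mu(dv).$$

*(d) If $P$ and $P'$ have finite supports and total variation distance at most $\eta$, then $T_v(\cdot,P)-T_v(\cdot,P')$ is $2\eta$-Lipschitz.*

Next, identify a vector in $\mathbb R^K$ with a step function on $K$ equal subintervals of $[0,1]$. For $\mathbf q=(q_+,q_-)\in\mathbb R^K\times\mathbb R^K$, define
$$\Psi_K^*(\mathbf q)=\sup_{s_+,s_-\in\mathbb R^K}\Big\{\sum_cL_c\int_0^1q_cs_c-\Psi(s_+,s_-)\Big\}.$$
Let $\Theta_K$ be the convex set of those $\mathbf q$ for which $q_+$ and $q_-$ are nonincreasing and $\Psi_K^*(\mathbf q)<\infty$. Neither $\Psi_K^*$ nor $\Theta_K$ depends on the data.

**Lemma 2.** *The set $\Theta_K$ is nonempty, and $|q_c|\le1$ on it. For all $w$, $P_+$ and $P_-$,*
$$\Big|\,\mathcal R(w)-\max_{\mathbf q\in\Theta_K}\Big\{\sum_cL_c\int_0^1q_cQ_{w,P_c}-\Psi_K^*(\mathbf q)\Big\}\Big|\le\frac{2(L_++L_-)}K .$$

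## 3. Privacy-Preserving ERM for Ranking Criteria

One record can make the maximizer in Lemma 2 jump. We therefore make the inner problem strongly concave and sample from the Gibbs measure of the resulting objective.

**Gibbs Sampling for Saddle Functions.** The next lemma allows the amount of strong concavity to depend on $w$ and on the data. This freedom is essential below.

**Lemma 3.** *Let $\Theta$ be convex and let $E_0,E_1:\mathcal W\times\Theta\to\mathbb R$. Suppose that $U_i(w)=\max_\theta E_i(w,\theta)$ is attained and continuous for $i=0,1$. Put $g=E_1-E_0$, and assume the following.*

*(i) For each $\theta$, the function $E_1(\cdot,\theta)$ is $\lambda$-strongly convex and $g(\cdot,\theta)$ is $A$-Lipschitz.*

*(ii) For all $w,\theta,\theta'$ there is $J\ge0$ such that $|g(w,\theta)-g(w,\theta')|\le\sqrt{BJ}$ and, for all $\tau\in[0,1]$,*
$$E_1(w,\tau\theta+(1-\tau)\theta')\ge\tau E_1(w,\theta)+(1-\tau)E_1(w,\theta')+\tfrac12\tau(1-\tau)J .$$

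*Then, for all $\beta>0$ and $\alpha>1$, the densities $\pi_i\propto e^{-\beta U_i}$ on $\mathcal W$ satisfy*
$$D_\alpha(\pi_1\|\pi_0)\le\frac{\alpha\beta}2\Big(\frac{A^2}\lambda+B\Big).$$

*Proof.* Let $\tau=1/\alpha$. Fix $w,w'\in\mathcal W$, and put $\bar w=\tau w+(1-\tau)w'$ and $r=\|w-w'\|$. Let $\theta_1$ maximize $E_1(\bar w,\cdot)$ and let $\theta_0$ maximize $E_0(w,\cdot)$. Strong convexity in the first variable gives
$$
\begin{aligned}
U_1(\bar w)+(1-\tau)U_0(w)\le{}&\tau E_1(w,\theta_1)+(1-\tau)E_1(w,\theta_0)+(1-\tau)E_0(w',\theta_1)\\
&+(1-\tau)\big[g(w',\theta_1)-g(w,\theta_0)\big]-\tfrac12\tau(1-\tau)\lambda r^2 .
\end{aligned}
$$
Take $J$ from (ii) for the triple $(w,\theta_1,\theta_0)$. The first two terms on the right sum to at most $U_1(w)-\frac12\tau(1-\tau)J$. The third is at most $(1-\tau)U_0(w')$. The bracket is at most $Ar+\sqrt{BJ}$. Moreover,
$$(1-\tau)\Big[Ar-\frac{\tau\lambda r^2}2+\sqrt{BJ}-\frac{\tau J}2\Big]\le\frac{\alpha-1}2\Big(\frac{A^2}\lambda+B\Big)=:C .$$
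With $V=\alpha U_1-(\alpha-1)U_0$, we have thus shown that
$$U_1(\tau w+(1-\tau)w')\le\tau V(w)+(1-\tau)U_0(w')+C. \tag{1}$$

Let $Z_0,Z_1,Z_V$ be the integrals over $\mathcal W$ of $e^{-\beta U_0}$, $e^{-\beta U_1}$ and $e^{-\beta V}$. By (1) and the Prékopa–Leindler inequality (Lemma 7), $e^{\beta C}Z_1\ge Z_V^\tau Z_0^{1-\tau}$. This step does not require $V$ to be convex. Hence
$$e^{(\alpha-1)D_\alpha(\pi_1\|\pi_0)}=\frac{Z_V}{Z_1^\alpha Z_0^{1-\alpha}}\le e^{\alpha\beta C},$$
which is the claim. □

**A Regularizer Weighted by Score Gaps.** Let $q:[0,1]\to[-1,1]$ be a nonincreasing step function. Extend it to $\mathbb R$ by its first and last values. For $h>0$ define
$$\phi_h(z)=\frac{e^{-|z|/h}}{2h},\qquad\Lambda_q(u)=\int_0^uq,\qquad\Omega_q^h=\phi_h*\Big(\Lambda_q-\frac h2q^2\Big). \tag{2}$$
Lemma 1(a) gives
$$\int_0^1qQ_{w,P}=\int_{-1}^1\Lambda_q(G_{w,P}(t))\,dt-\Lambda_q(1). \tag{3}$$

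We will replace $\Lambda_q$ by $\Omega_q^h$ inside the integral in (3). This penalizes $q^2$ near each rank, in proportion to the gap between consecutive scores at that rank. These are the same weights through which a changed record acts on $q$, and they sum to $2$ for every sample size. The penalty depends on $w$ and could destroy convexity in $w$. Part (b) of the next lemma, together with Lemma 1, shows that the exponential kernel prevents this.

**Lemma 4.** *Let $q,p$ be nonincreasing step functions with values in $[-1,1]$. Write $\Omega_q=\Omega_q^h$ and $N=\phi_h*(q-p)^2$.*

*(a) $\Lambda_q-\frac32h\le\Omega_q\le\Lambda_q$.*

*(b) The derivative $\Omega_q'$ is nonincreasing and takes values in $[-1,1]$.*

*(c) $\Omega_{\tau q+(1-\tau)p}=\tau\Omega_q+(1-\tau)\Omega_p+\frac h2\tau(1-\tau)N$ for $\tau\in[0,1]$.*

*(d) If $|u-u'|\le\eta\le h$, then $|(\Omega_q-\Omega_p)(u)-(\Omega_q-\Omega_p)(u')|\le2\eta\sqrt{eN(u)}$.*

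*Proof.* (a) The function $\Lambda_q$ is concave and 1-Lipschitz. The density $\phi_h$ has mean zero and first absolute moment $h$. So $\Lambda_q-h\le\phi_h*\Lambda_q\le\Lambda_q$. Finally, $0\le q^2\le1$.

(b) Since $h\phi_h'(z)=-\operatorname{sgn}(z)\phi_h(z)$ for $z\ne0$,
$$\Omega_q'(u)=\int_0^\infty\phi_h(z)\Big[\Big(q+\frac{q^2}2\Big)(u-z)+\Big(q-\frac{q^2}2\Big)(u+z)\Big]dz. \tag{4}$$
Both maps $a\mapsto a\pm a^2/2$ are nondecreasing on $[-1,1]$. Hence the bracket is nonincreasing in $u$ and lies in $[-2,2]$. It remains to note that $\int_0^\infty\phi_h=1/2$.

(c) The map $q\mapsto\Lambda_q$ is linear, and $(\tau q+(1-\tau)p)^2=\tau q^2+(1-\tau)p^2-\tau(1-\tau)(q-p)^2$.

(d) The maps $a\mapsto a\pm a^2/2$ are 2-Lipschitz on $[-1,1]$. By (4) and Jensen's inequality,
$$|\Omega_q'-\Omega_p'|\le2\,\phi_h*|q-p|\le2\sqrt N .$$
Also $\phi_h(z+s)\le e^{|s|/h}\phi_h(z)$, so $N\le eN(u)$ on the interval between $u$ and $u'$. Integrating over that interval gives the claim. □

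---

**Algorithm 1** Gibbs Sampling for Ranking Criteria (`Gibbs-Rank`)

1. **Inputs:** data $S$, a ranking criterion $\Psi$ with constants $L_\pm$, and $\rho\in(0,1]$.
2. Set $\gamma=\sqrt{d/\rho}$ and draw $Z\sim\mathcal N(0,1/\rho)$. Put $m_+=\max\{\gamma,n_++Z\}$ and $m_-=\max\{\gamma,n_--Z\}$.
3. Set
$$\Delta=\sum_c\frac{L_c}{m_c},\quad h_c=\frac\gamma{m_c},\quad K=\big\lceil\max_c m_c\big\rceil,\quad\lambda=6\gamma\Delta,\quad\beta=\frac{\rho\gamma}{28\Delta}.$$
4. Let $\tilde P_c$ give mass $1/\max\{n_c,m_c\}$ to each record of class $c$, and any remaining mass to the origin.
5. For $\mathbf q\in\Theta_K$ define
$$E_S(w,\mathbf q)=\sum_cL_c\Big[\int_{-1}^1\Omega_{q_c}^{h_c}\big(G_{w,\tilde P_c}(t)\big)dt-\Lambda_{q_c}(1)\Big]-\Psi_K^*(\mathbf q)+\frac\lambda2\|w\|^2 .$$
6. **Return** $w_{\rm priv}\in\mathcal W$ drawn with density proportional to $e^{-\beta U_S(w)}$, where $U_S(w)=\max_{\mathbf q\in\Theta_K}E_S(w,\mathbf q)$.

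---

The maximum in line 6 is attained. Indeed, $-\Psi_K^*$ is upper semicontinuous, the other terms are continuous in $\mathbf q$, and the nonincreasing vectors in $[-1,1]^K$ form a compact set.

**Theorem 1.** *For every ranking criterion and every $\rho\in(0,1]$, Algorithm 1 is $\rho$-zCDP.*

*Proof.* The numbers $m_\pm$ are functions of $n_++Z$ and the public value $n$. Releasing $n_++Z$ is $\rho/2$-zCDP. By composition (Lemma 6), it suffices to show that line 6 is $\rho/2$-zCDP for fixed $m_\pm$.

Let $S,S'$ be neighbors, with measures $\tilde P_c$ and $\tilde P'_c$ in line 4. These measures are within total variation distance $\eta_c:=1/m_c$. This is clear when a record of class $c$ is replaced by another record of that class. When a record joins the class, the masses of the old records and of the padding do not increase, and the new record receives mass at most $1/m_c$. The case in which a record leaves the class is symmetric.

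We apply Lemma 3 with $E_0=E_S$ and $E_1=E_{S'}$.

*Step 1: the variable $w$.* Fix $\mathbf q$. By Lemma 4(b) and Lemma 1(a), (c), the integral for class $c$ in line 5 equals a data-independent constant plus
$$\omega_1T_1(w,\tilde P_c)+\int T_v(w,\tilde P_c)\,\mu(dv),\qquad|\omega_1|+\mu((0,1))\le3 .$$
This function is convex by Lemma 1(b), and it is Lipschitz uniformly in $\mathbf q$. Hence $E_1(\cdot,\mathbf q)$ is $\lambda$-strongly convex, and $U_S$ and $U_{S'}$ are convex and continuous. By Lemma 1(d), $g(\cdot,\mathbf q)$ is Lipschitz with constant $A=\sum_c6L_c\eta_c=6\Delta$.

*Step 2: the variable $\mathbf q$.* Fix $w$ and $\mathbf q,\mathbf p\in\Theta_K$. Define
$$I_c=\int_{-1}^1\big(\phi_{h_c}*(q_c-p_c)^2\big)\big(G_{w,\tilde P'_c}(t)\big)\,dt,\qquad J=\sum_cL_ch_cI_c .$$
Lemma 4(c) and the convexity of $\Psi_K^*$ give the concavity inequality in (ii) with this $J$.

For every $t$ we have $|G_{w,\tilde P'_c}(t)-G_{w,\tilde P_c}(t)|\le\eta_c$, and $\eta_c\le h_c$ because $\gamma\ge1$. Lemma 4(d) and two applications of the Cauchy–Schwarz inequality yield
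$$|g(w,\mathbf q)-g(w,\mathbf p)|\le\sum_cL_c\eta_c\sqrt{8eI_c}\le\Big(8e\sum_c\frac{L_c\eta_c^2}{h_c}\Big)^{1/2}\sqrt J .$$
So (ii) holds with $B=22\Delta/\gamma$.

Lemma 3 now bounds the Rényi divergence of order $\alpha$ by
$$\frac{\alpha\beta}2\Big(\frac{6\Delta}\gamma+\frac{22\Delta}\gamma\Big)=\frac{\alpha\rho}2 ,$$
as required. □

## 4. Generalization Performance

### 4.1. Upper Bounds

We begin with the empirical risk. The proofs for this subsection are in Appendix B.2.

**Theorem 2.** *For every ranking criterion, every $\rho\in(0,1]$ and every $S$ with $n_+,n_-\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R_S(w_{\rm priv})-\min_{\mathcal W}\mathcal R_S\le80\sqrt{\frac d\rho}\Big(\frac{L_+}{n_+}+\frac{L_-}{n_-}\Big).$$

For the population risk we condition on the labels. The sample then consists of $n_c\ge1$ independent draws from each $P_c$. Convexity and symmetry reduce every criterion to tail sums, and this gives uniform convergence with no dependence on the dimension.

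**Lemma 5.** *For every ranking criterion, $\ \mathbb E\sup_{w\in\mathcal W}|\mathcal R(w)-\mathcal R_S(w)|\le24\sum_cL_c/\sqrt{n_c}$.*

The excess population risk is at most the excess empirical risk plus twice this supremum. Theorem 2 and Lemma 5 therefore give our main result.

**Theorem 3.** *For every ranking criterion, every $\rho\in(0,1]$ and all distributions $P_+,P_-$ on the unit ball, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(w_{\rm priv})-\min_{\mathcal W}\mathcal R\le80\sum_cL_c\Big(\frac1{\sqrt{n_c}}+\frac{\sqrt{d/\rho}}{n_c}\Big).$$

**Remark 1.** For the AUC loss, the statistical term in [1] has order $\sqrt n/n_{\min}$, against $1/\sqrt{n_{\min}}$ here. The noise scales in [1] also depend on $n_\pm$, which presupposes that the class sizes are public. On the other hand, [1] works over all of $\mathbb R^d$, while we fix a bounded parameter set.

**Remark 2.** Theorems 1 and 2 also hold for nonlinear scores $s(w,x)\in[-1,1]$ that are convex and 1-Lipschitz in $w$, provided that $\Psi$ is nondecreasing in both arguments. The padding point is then given score zero. Monotonicity of $\Psi$ forces $q_c\ge0$ on $\Theta_K$, so $\Omega_q'\ge0$ by (4). The coefficient $\omega_1$ in Step 1 is therefore nonnegative, and convexity of $T_1$ suffices. Linearity is used nowhere else in the proofs of these two theorems. Taking $s$ to be a per-record loss covers the convex, monotone, law-invariant risk measures that satisfy (C3).

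### 4.2. A Matching Lower Bound

**Theorem 4.** *Let $\mathcal W$ be the unit ball, let $\rho\le1$, and let $n_+,n_-\ge\sqrt{d/\rho}$. Consider the criterion $\Psi(\xi,\zeta)=-L_+\int\xi+L_-\int\zeta$. For every $\rho$-zCDP algorithm $\mathcal A$ with outputs in $\mathcal W$, there are $P_+,P_-$ such that*
$$\mathbb E\,\mathcal R(\mathcal A(S))-\min_{\mathcal W}\mathcal R\ge\frac1{80}\sum_cL_c\Big(\frac1{\sqrt{n_c}}+\frac{\sqrt{d/\rho}}{n_c}\Big).$$

The proof, in Appendix B.3, uses the standard information argument for zCDP [26]. Theorems 3 and 4 show that, in this regime, no ranking criterion is harder than a linear one by more than a constant factor. Under $(\epsilon,\delta)$-DP with $\delta=o(1/n)$, the lower bound of [5] for linear losses matches Theorem 2 up to the factor $\sqrt{\log(1/\delta)}$.

## 5. Discussion on Min–Max and Pairwise Objectives

The results of this section are proved in Appendix B.4.

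### 5.1. Min–Max Problems When Only the Model Is Released

Let $\Theta$ be a compact convex subset of a finite-dimensional normed space. Let $H:\Theta\to[0,\kappa]$ be continuous and 1-strongly convex in that norm. For arbitrary records $z_1,\dots,z_n$, define
$$\Phi_S(w)=\max_{\theta\in\Theta}\frac1n\sum_{i=1}^nf(w,\theta;z_i).$$

**Theorem 5.** *Suppose that $f$ is convex and $L_1$-Lipschitz in $w$, and concave and $L_2$-Lipschitz in $\theta$. For every $\rho>0$ there is a $\rho$-zCDP algorithm with*
$$\mathbb E\,\Phi_S(w_{\rm priv})-\min_{\mathcal W}\Phi_S\le\frac4n\sqrt{\frac{d(L_1^2+\kappa L_2^2)}\rho}.$$

For a Euclidean dual ball, this bound has no logarithm and does not depend on the dual dimension. The works [19, 20] lose logarithmic factors, but they also provide population guarantees and gradient complexities, which Theorem 5 does not.

For a maximum of $K$ bounded losses, take $\Theta$ to be the simplex with the $\ell_1$ norm, and take $H$ to be the shifted negative entropy. Then $\kappa=\log K$, and this dependence is sharp.

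**Theorem 6.** *Let $b,M$ be positive integers with $M\le2^b$, and put $d=bM$ and $K=M2^b$. Let $\rho\le1/8$ and $n\ge d/\sqrt\rho$, and let $\mathcal W$ be the unit ball. There are $K$ losses $f_j(w;z)\in[-2,2]$, affine and 1-Lipschitz in $w$, with the following property. For $\Phi_S=\max_j\frac1n\sum_if_j(\cdot\,;z_i)$, every $\rho$-zCDP algorithm has, on some dataset, expected excess value at least*
$$\frac1{16n}\sqrt{\frac{d\log_2K}\rho}.$$

The dual variable in Lemma 2 ranges over a product of two simplices. An entropy regularizer would therefore give Theorem 2 with an additional logarithmic factor. Theorem 6 shows that no argument valid for general simplex duals can remove that factor. The regularizer (2) removes it by using the order of the scores.

### 5.2. Worst-Case Matchings Cost a Full Factor of the Dimension

Take $N$ positive records $x_i$ and $N$ negative records $x_j'$, where $N$ is public and neighbors differ in one feature. For a pairwise loss $\ell$, replace the average over pairs by the worst matching:
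$$\Phi_S(w)=\max_{\sigma\text{ a permutation}}\ \frac1N\sum_{i=1}^N\ell(w;x_i,x'_{\sigma(i)}).$$
If $\ell$ is convex and bounded, this objective is convex, symmetric within each class and stable in value. If $\ell$ is a convex Lipschitz function of $w^T(x-x')$, then $\Phi_S$ comes from a ranking criterion (Example 5), and the rate is of order $\sqrt d/N$. For general pairwise losses the rate is larger.

**Theorem 7.** *Let $\mathcal W$ be the unit ball. Let $d\ge2$, $\epsilon\le1$, $\delta\le\epsilon/10$ and $N\ge2d^{3/2}/\epsilon$.*

*(a) There are a finite feature space and a loss $\ell\in[-2,2]$, affine and 1-Lipschitz in $w$, for which every $(\epsilon,\delta)$-DP algorithm has expected excess value at least $d/(12\epsilon N)$ on some dataset.*

*(b) For every loss $\ell\in[-2,2]$ that is convex and continuous in $w$, the exponential mechanism is $\epsilon$-DP and has expected excess value at most $8d/(\epsilon N)$.*

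Thus convexity, symmetry and value stability do not by themselves imply Theorem 2. It matters that each record enters the criterion through a single score.

## 6. Examples

Each functional below is a convex integral, or a supremum of convex integrals over a family that is closed under rearrangement. Conditions (C1) and (C2) follow, and (C3) can be checked term by term. Throughout, $\ell:\mathbb R\to\mathbb R$ is convex and $L$-Lipschitz.

**Example 1 (AUC).** The criterion $\Psi=\iint\ell(\xi(u)-\zeta(v))\,du\,dv$ has $L_\pm=L$. This is the objective of [1], and it includes the hinge loss.

**Example 2 (partial AUC).** For false positive rates at most $\nu$, let $\ell$ be nonincreasing and take
$$\Psi=\sup_{0\le p\le1/\nu,\ \int p=1}\ \iint p(v)\,\ell(\xi(u)-\zeta(v))\,du\,dv .$$
Here $L_+=L$ and $L_-=L/\nu$. The privacy term in Theorem 3 therefore has the same order as for AUC whenever $\nu n_-\ge n_+$.

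**Example 3 (any loss of the ROC curve).** Let $\mathcal E(\xi',\zeta')\in[0,1]$ depend only on the ROC curve of the scores $\xi',\zeta'$. No continuity is required. One choice is one minus average precision, with precision computed at a fixed public class prior. The distributional form of the structural surrogate of [3] is
$$\Psi=\sup_{\xi',\zeta'}\Big\{\mathcal E(\xi',\zeta')+L\iint\mathbb I_{[\xi'(u)\le\zeta'(v)]}\,(\zeta(v)-\xi(u))\,du\,dv\Big\}.$$
It has $L_\pm=L$ for every $\mathcal E$. Taking $(\xi',\zeta')=(\xi,\zeta)$ shows that $\Psi\ge\mathcal E$. So the expected loss $\mathcal E$ of $w_{\rm priv}$ is at most $\min_{\mathcal W}\mathcal R$ plus the bound of Theorem 3.

**Example 4 (F-scores).** Let $\mathcal E$ be any bounded function of the false negative and false positive rates. The distributional form of the surrogate of [2] is
$$\Psi=\sup_{A,B\subseteq[0,1]}\Big\{\mathcal E(|A|,|B|)-L_+\int_A\xi+L_-\int_B\zeta\Big\}.$$
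Taking $A=\{\xi\le0\}$ and $B=\{\zeta>0\}$ shows that it bounds the loss of the classifier that thresholds the score at zero.

**Example 5 (worst-case pairing of scores).** The criterion $\Psi=\sup_\sigma\int\ell(\xi-\zeta\circ\sigma)$, with $\sigma$ as in (C2), has $L_\pm=L$. On two samples of equal size it equals the matching objective of Section 5.2, by Birkhoff's theorem.

## 7. Conclusion

For bounded linear scores, every convex, Lipschitz, class-symmetric criterion can be learned privately at the rate that is optimal for a linear criterion. This covers the structural surrogates of average precision and F-scores, for which the usual sensitivity arguments are not available. The result does not extend to worst-case matchings of general pairwise losses.

Two questions remain open. One is whether the same rate can be attained in nearly linear time. The other is how the rate changes when each record contributes a short vector of scores, as in multiclass problems.

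# Appendix

## A. Some Technical Lemmas

**Lemma 6** ([26]).

*(a) Adding $\mathcal N(0,\sigma^2)$ noise to a statistic of sensitivity 1 is $1/(2\sigma^2)$-zCDP.*

*(b) The parameters of zCDP add under adaptive composition.*

*(c) $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*

*(d) If $\mathcal A$ is $\rho$-zCDP and $S,S'$ differ in $k$ records, then $\mathrm{KL}(\mathcal A(S')\|\mathcal A(S))\le k^2\rho$.*

**Lemma 7** (Prékopa–Leindler; see [17]). *Let $0<\tau<1$. Suppose that nonnegative measurable functions $F,F_1,F_2$ on $\mathbb R^d$ satisfy $F(\tau w+(1-\tau)w')\ge F_1(w)^\tau F_2(w')^{1-\tau}$ for all $w,w'$. Then $\int F\ge(\int F_1)^\tau(\int F_2)^{1-\tau}$.*

**Lemma 8** (see [27, 6]). *If $U$ is convex and continuous on $\mathcal W$, and $w$ has density proportional to $e^{-\beta U}$, then $\mathbb E\,U(w)\le\min U+d/\beta$.*

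*Proof.* Assume that $\min U=U(w^*)=0$, and let $Z(\beta)=\int_{\mathcal W}e^{-\beta U}$. For $0<s<1$, convexity gives $U(w^*+s(w-w^*))\le sU(w)$. Hence $Z(\beta/s)\ge s^dZ(\beta)$. So $\beta^dZ(\beta)$ is nondecreasing, and $\mathbb E\,U=-(\log Z)'(\beta)\le d/\beta$. □

**Lemma 9.** *Let $v$ be uniform on $\{\pm1\}^k$, and let $u$ be a random vector with $\|u\|\le\sqrt k$. Suppose that $\mathbb E_v\,\mathrm{KL}(\mathrm{law}(u\mid v)\,\|\,\pi)\le k/8$ for some fixed distribution $\pi$ on the ball of radius $\sqrt k$. Then $\mathbb E\langle u,v\rangle\le k/2$.*

*Proof.* If $u\sim\pi$ were independent of $v$, we would have $\mathbb E\,e^{\langle u,v\rangle/2}\le e^{k/8}$. The Donsker–Varadhan inequality therefore gives $\frac12\mathbb E\langle u,v\rangle\le k/8+k/8$. □

## B. Proofs

### B.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $G$ and $Q$ for $G_{w,P}$ and $Q_{w,P}$.

(a) We have $\Omega(G(t))=\Omega(0)+\int_0^1\Omega'(u)\,\mathbb I_{[t<Q(u)]}\,du$. Integrating over $t\in[-1,1]$ gives $2\Omega(0)+\int_0^1\Omega'\,(Q+1)$, which is the stated expression.

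(b) This is the formula of [28]. For every $t$,
$$\int_0^vQ\le vt+\int_0^1(Q-t)_+=vt+\mathbb E_P(w^Tx-t)_+ .$$
Equality holds at $t=Q(v)$ if $v<1$, and at $t=-1$ if $v=1$. The right side is jointly convex in $(w,t)$, so its minimum over $t$ is convex in $w$. Finally, $T_1(w,P)=\mathbb E_P\,w^Tx$.

(c) Let $\omega_1=\omega(1^-)$ and let $\mu=-d\omega$ on $(0,1)$. Then $\omega(u)=\omega_1+\mu((u,1))$ almost everywhere, and $\mu((0,1))\le1-\omega_1$. Fubini's theorem gives the identity.

(d) Let $x_1,\dots,x_k$ be the joint support, with masses $p_i$ and $p_i'$. Regard $T_v$ as a function of the score vector $s\in\mathbb R^k$. It suffices to show that the difference is $2\eta$-Lipschitz in $\|s\|_\infty$. The difference is linear on each of the finitely many closed cones defined by an ordering of the coordinates. It is therefore enough to bound its coefficients on one such cone, say $s_1\ge\dots\ge s_k$.

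On this cone the two tail sums are $\sum_i\theta_ip_is_i$ and $\sum_i\theta_i'p_i's_i$. Here $\sum_i\theta_ip_i=\sum_i\theta'_ip'_i=v$, and both $\theta$ and $\theta'$ have the form $(1,\dots,1,a,0,\dots,0)$ with $a\in[0,1]$. Any two vectors of this form are comparable, so by symmetry we may assume that $\theta\ge\theta'$. Then $\theta_i'p_i'-\theta_ip_i\le(p_i'-p_i)_+$ for each $i$. These differences sum to zero, and hence
$$\sum_i|\theta_i'p_i'-\theta_ip_i|\le2\sum_i(p_i'-p_i)_+\le2\eta .$$
This proves (d). □

*Proof of Lemma 2.* The restriction of $\Psi$ to $\mathbb R^K\times\mathbb R^K$ is finite and convex. By Fenchel duality,
$$\Psi(s_+,s_-)=\max_{\mathbf q}\Big\{\sum_cL_c\int q_cs_c-\Psi_K^*(\mathbf q)\Big\}.$$
Suppose that some coordinate of $q_c$ exceeds 1 in absolute value. Sending the corresponding coordinate of $s_c$ to infinity with the same sign, and using (C3), shows that $\Psi_K^*(\mathbf q)=\infty$.

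By (C2), $\Psi_K^*$ is invariant under permutations of the coordinates of each $q_c$. So when $s_+$ and $s_-$ are nonincreasing, the rearrangement inequality lets us restrict the maximum to $\Theta_K$. In particular, $\Theta_K$ is nonempty.

Now let $s_c$ be the vector of averages of $Q_{w,P_c}$ over the $K$ subintervals. It is nonincreasing, and $\int q_cs_c=\int q_cQ_{w,P_c}$. Since $Q_{w,P_c}$ is monotone with values in $[-1,1]$, we have $\|s_c-Q_{w,P_c}\|_1\le2/K$. Condition (C3) completes the proof. □

### B.2. Proofs of Theorem 2 and Lemma 5

*Proof of Theorem 2.* Condition on $Z$, and let $\tilde{\mathcal R}$ be the risk under $\tilde P_\pm$. By (3) and Lemma 4(a), the function $U_S-\frac\lambda2\|\cdot\|^2$ is at most the maximum in Lemma 2, and falls short of it by at most $3\sum_cL_ch_c=3\gamma\Delta$. The error in Lemma 2 is at most $2\Delta\le2\gamma\Delta$. Also $0\le\frac\lambda2\|w\|^2\le3\gamma\Delta$. Therefore $|U_S-\tilde{\mathcal R}|\le5\gamma\Delta$ on $\mathcal W$. Since $d/\beta=28\gamma\Delta$, Lemma 8 gives
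$$\mathbb E[\tilde{\mathcal R}(w_{\rm priv})\mid Z]-\min_{\mathcal W}\tilde{\mathcal R}\le38\gamma\Delta. \tag{5}$$

We have $\mathbb E|Z|\le\rho^{-1/2}\le\gamma$. From $n_c\le m_c+|Z|$ and $m_c\ge\gamma$ we get $n_c/m_c\le1+|Z|/\gamma$. Hence $\mathbb E\Delta\le2\sum_cL_c/n_c$.

The measure $\tilde P_c$ is a mixture of $\hat P_c$ and the point mass at the origin. The weight of the latter is
$$\frac{(m_c-n_c)_+}{m_c}\le\frac{\gamma+|Z|}{n_c}.$$
Scores lie in $[-1,1]$, so this weight also bounds
$$\|Q_{w,\tilde P_c}-Q_{w,\hat P_c}\|_1=\int|G_{w,\tilde P_c}-G_{w,\hat P_c}|\,dt .$$
By (C3), $\mathbb E\sup_w|\tilde{\mathcal R}-\mathcal R_S|\le2\gamma\sum_cL_c/n_c$. Combining these bounds with (5) gives the constant $2\cdot38+2\cdot2=80$. □

*Proof of Lemma 5.* Apply Lemma 2 to both $P_\pm$ and $\hat P_\pm$, use Lemma 1(c) and (b), and let $K\to\infty$. This yields
$$|\mathcal R(w)-\mathcal R_S(w)|\le3\sum_cL_c\sup_{|t|\le1}\big|(\mathbb E_{P_c}-\mathbb E_{\hat P_c})(w^Tx-t)_+\big| .$$
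Let $\sigma_i$ be independent random signs. Symmetrization costs a factor 2. So does the contraction inequality for the 1-Lipschitz map $a\mapsto a_+$, which vanishes at zero [29, Theorem 4.12]. The expected supremum over $(w,t)$ for class $c$ is therefore at most
$$\frac4{n_c}\,\mathbb E\Big(\Big\|\sum_{i=1}^{n_c}\sigma_ix_i\Big\|+\Big|\sum_{i=1}^{n_c}\sigma_i\Big|\Big)\le\frac8{\sqrt{n_c}} .$$
Multiplying by $3L_c$ and summing over $c$ proves the lemma. □

### B.3. Proof of Theorem 4

We prove two bounds for the positive class, taking $P_-$ to be the point mass at the origin. The negative class is symmetric.

*Privacy term.* Let $k=\gamma/10$ and $p=k/n_+\le1$. For $v$ uniform on $\{\pm1\}^d$, let $P_+$ put mass $p$ at $v/\sqrt d$ and the remaining mass at the origin. The excess risk of $w$ is then $L_+p(1-w^Tv/\sqrt d)$.

Let $\pi$ be the output distribution when all features are zero. The number of nonzero features in the sample has second moment at most $k+k^2$. By Lemma 6(d) and the convexity of KL, the output distribution given $v$ has divergence from $\pi$ at most
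$$\rho(k+k^2)\le d/10+d/100\le d/8 .$$
Lemma 9 with $u=\sqrt d\,\mathcal A(S)$ shows that the average excess risk is at least $L_+p/2=L_+\gamma/(20n_+)$.

*Statistical term.* Let $p=1/(4\sqrt{n_+})$. For a uniform sign $s$, let $P_+$ be supported on $\pm e_1$ with mean $sp\,e_1$. The excess risk of $w$ is $L_+p(1-sw_1)$. The two sample distributions have KL divergence $n_+p\log\frac{1+p}{1-p}\le3n_+p^2$. By Pinsker's inequality, their total variation distance is less than $1/2$. Hence $\mathbb E[sw_1]\le1/2$, and the average excess risk is at least $L_+/(8\sqrt{n_+})$.

The largest of the four resulting bounds is at least their mean, which proves the theorem. □

### B.4. Proofs of Theorems 5, 6 and 7

*Proof of Theorem 5.* We may assume that $L_1,L_2>0$. Let
$$E_S(w,\theta)=\frac1n\sum_if(w,\theta;z_i)-\mu H(\theta)+\frac\lambda2\|w\|^2,$$
and sample $w_{\rm priv}$ with density proportional to $\exp(-\beta\max_\theta E_S)$. Lemma 3 applies with $A=2L_1/n$, $J=\mu\|\theta-\theta'\|^2$ and $B=4L_2^2/(n^2\mu)$. The choices $\lambda=4\beta L_1^2/(n^2\rho)$ and $\mu=4\beta L_2^2/(n^2\rho)$ therefore give $\rho$-zCDP. By Lemma 8, the expected excess value is at most
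$$\frac d\beta+\frac\lambda2+\mu\kappa\le\frac d\beta+\frac{4\beta(L_1^2+\kappa L_2^2)}{n^2\rho}.$$
Minimizing over $\beta$ gives the result. □

*Proof of Theorem 6.* Index the coordinates of $w$ by $(i,j)\in[b]\times[M]$. Put $k=\lfloor\sqrt{M/(8\rho)}\rfloor\ge1$. Then $kb\le k\sqrt{db}\le n$.

A record is either null or a pair $(i,v)\in[b]\times\{\pm1\}^M$. For $j\in[M]$ and $\sigma\in\{\pm1\}^b$, define
$$f_{j,\sigma}(w;(i,v))=\frac{k\sqrt d}n\sum_{i'=1}^b\sigma_{i'}w_{i'j}-\sigma_iv_j,$$
and omit the last term for a null record. These $K$ losses are affine, 1-Lipschitz and bounded by 2 in absolute value.

Draw independent uniform vectors $v_1,\dots,v_b\in\{\pm1\}^M$. Let $S$ contain $k$ copies of each $(i,v_i)$, with the remaining records null. Then
$$\Phi_S(w)=\frac kn\max_j\sum_i|\sqrt d\,w_{ij}-v_{ij}|,$$
and its minimum over the unit ball is zero. Let $u_{ij}$ be $\sqrt d\,w_{ij}$ clipped to $[-1,1]$. Bounding the maximum over $j$ from below by the mean gives
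$$\Phi_S(w)\ge\frac kn\sum_i\Big(1-\frac{\langle u_i,v_i\rangle}M\Big).$$

Fix $i$, condition on the other vectors, and compare $S$ with the dataset in which group $i$ is null. Lemma 6(d) bounds the KL divergence by $k^2\rho\le M/8$. Lemma 9 then gives $\mathbb E\langle u_i,v_i\rangle\le M/2$. The expected excess value is therefore at least
$$\frac{kb}{2n}\ge\frac{\sqrt{db}}{4n\sqrt{8\rho}} .$$
Since $M\le2^b$, we have $b\ge\frac12\log_2K$, which gives the stated bound. □

*Proof of Theorem 7.* (a) Let $r=\lceil\sqrt d\rceil\ge2$ and $k=\lfloor1/\epsilon\rfloor$, so that $dkr\le N$. Positive features are tuples $(i,l,j,a)\in[d]\times[k]\times\mathbb Z_r\times\{0,\pm1\}$, and negative features are tuples $(i,l,j)$. Each class also has a dummy feature. Define
$$\ell\big(w;(i,l,j,a),(i,l,j)\big)=w_i-a,\qquad\ell\big(w;(i,l,j,a),(i,l,j+1)\big)=a-w_i .$$
A pair of dummies has loss 0, and every other pair has loss $-2$.

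For $v\in\{\pm1\}^d$, the dataset $S_v$ has one positive and one negative record for each $(i,l,j)$, and it is padded with dummies. The tag $a$ equals $v_i$ when $j=0$, and is zero otherwise. For each $(i,l)$, the pairs in the display form a cycle of length $2r$. Its two perfect matchings have total losses $\pm(rw_i-v_i)$. Consequently,
$$\Phi_{S_v}(w)\ge\frac kN\sum_{i=1}^d|rw_i-v_i|. \tag{6}$$

We claim that $\Phi_{S_v}(w^*)=0$ at the point $w^*=v/r\in\mathcal W$. Consider any matching, and the $r$ positive records of one cycle. If all of them use cycle edges, these edges form one of the two perfect matchings, and their total loss is 0. Otherwise one of them has loss $-2$, and the others contribute at most $2(1-1/r)$ in total. Positive dummies contribute at most 0. Together with (6), this proves the claim and shows that the minimum is 0.

Now let $v$ be uniform. Flipping $v_i$ changes $k$ records. By group privacy, the two output distributions satisfy the DP inequalities with parameters $(1,\delta')$, where $\delta'=ke\delta\le e/10$. Any guess of $v_i$ from the output therefore errs with probability at least $(1-\delta')/(1+e)>1/6$. Take the guess to be the sign of $w_i$, with ties broken arbitrarily. When it errs, $|rw_i-v_i|\ge1$. By (6), the expected excess value is at least $kd/(6N)\ge d/(12\epsilon N)$.

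(b) Replacing one feature changes $\Phi_S$ by at most $4/N$ at every point. Sampling with density proportional to $\exp(-\epsilon N\Phi_S/8)$ is therefore $\epsilon$-DP [7]. Lemma 8 bounds its expected excess value by $8d/(\epsilon N)$. □
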